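# Off-Policy Evaluation with Adaptive Opponents and Missing Policy Labels Can Need Doubly Exponentially Many Episodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an opponent reacts to the deployed policy through a finite response state, coverage and margin conditions permit evaluation at rate $n^{-1/2}$, provided that each of the $n$ logged episodes records the policy that generated it. We study what remains of this guarantee when the labels are missing but the logging design is known. We construct two-stage games with $S$ states, two actions per player, two response states, two logging policies, and constant coverage and margins. Their value is identified from unlabeled episodes, yet constant accuracy requires $2^{2^{\Omega(S)}}$ of them. A constant number of labeled episodes suffices. We also prove a converse for finite games with Bernoulli rewards, bounded coverage, positive margins, and an identified value. If the response maps are semialgebraic and some target-reachable reward is random, the optimal confidence width has order $n^{-\alpha}$, and the exponents $\alpha$ that occur are exactly the rationals in $(0,1/2]$. Finally, we find the exact worst-case exponent when there are two response states and the opponent cannot change the support of the transitions.

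## 1 INTRODUCTION

In a fixed tabular environment, off-policy evaluation (OPE) does not need to know which logging policy produced an episode. Adaptive opponents change this, because the policy determines which opponent behavior the episode displays. Anonymous (2027) introduces a finite response-state model for this setting and proves identification, polynomial-time recovery, and an $n^{-1/2}$ rate. These results use exact policy labels. Appendix I.6 of that paper warns against regrouping trajectories after collection, but no theorem there measures the cost of losing the labels.

A small example shows that there is a cost even when the value stays identified. An episode starts in state $o$ or $s$ and remains there for two stages. Two equally likely logging policies differ only at $o$ and induce response states $z=\pm1$. At $s$, the opponent plays action $1$ with probability $1/2+tz$. With labels, estimating $t$ amounts to estimating a mean. Without them, $t$ appears only in the covariance $t^2$ of the two opponent actions. At $t=0$ it is still identified, but the rate falls to $n^{-1/4}$.

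One might expect two logging policies to cost no more than this square root. In fact, the loss can compound across states, even within two stages. Our contributions are:

- We show that two-stage games with two logging policies can simulate any polynomial inverse problem. The unlabeled log reveals a prescribed polynomial map $F(t)$, while the value is an affine function of another polynomial $f(t)$.
- We obtain identified games that need $2^{2^{\Omega(S)}}$ episodes for constant accuracy. Every rational rate exponent in $(0,1/2]$ occurs, and deciding non-identification is $\exists\mathbb R$-hard.
- We prove that, under coverage and margins, an identified value has exponent at least $(16H)^{-2(S|\mathcal Z|B+7)}$. For the two-stage class above, the smallest exponent is therefore $2^{-\Theta(S)}$.
- With two response states, at most $M$ logging policies, and transition supports that do not depend on the opponent's action, the worst rate for an identified value is exactly $n^{-1/(2D)}$, where $D=\min\{H,1+\lfloor\log_2M\rfloor\}$.

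The lower bounds are worst-case constructions. In each of them the analyst knows the logging policies, their assignment probabilities, and their response paths. The upper bounds have game-dependent constants and use a procedure that we do not claim is efficient.

## 2 RELATED WORK

**Off-policy evaluation.** The model, coverage coefficients, and margins are those of Anonymous (2027). That paper's barriers come from missing response structure or missing support, and neither is missing here. In fixed tabular environments, efficient estimators need no policy labels (Yin & Wang, 2020). Lee et al. (2026) study what a data release must retain for OPE. Recent lower bounds for partially observed processes are exponential in the horizon (Jajoo, 2026; Luo et al., 2026). Ours holds at horizon two and concerns the number of states.

**Mixtures.** An unlabeled log is a mixture of Markov chains. Components of such mixtures can be recovered under rank, separation, or mixing conditions (Gupta et al., 2016; Kausik et al., 2023). Two-context reward-mixing MDPs are learnable with polynomially many episodes (Kwon et al., 2021), but the objective there averages over contexts, whereas our target belongs to one component. Slow mixture rates are classical. They include $n^{-1/4}$ for overfitted mixtures (Chen, 1995) and $n^{-1/(4k-2)}$ for $k$ strongly identifiable components (Heinrich & Kahn, 2018). Ho & Nguyen (2019) connect such rates to polynomial systems. Here two components with known weights already produce exponentially small exponents.

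**Real algebraic geometry.** Our simulation is a universality result in the tradition of Mnëv (1988). Replacing multiplication by addition and inversion follows Abrahamsen et al. (2018). Partially observed inner products are related to rigidity (Singer & Cucuringu, 2010), for which Schaefer (2013) proves hardness results. Chains of powers are the standard examples of large Łojasiewicz exponents (Kollár, 1999), and our general upper bound uses the inequality of Basu & Mohammad-Nezhad (2024). The new step in the lower bound is to realize an arbitrary system in the complete trajectory law of a covered game, with no other observable revealing its solution.

## 3 PROBLEM AND OBSERVATION MODEL

**Game and response structure.** There are $S$ states, $A$ learner actions, $B$ opponent actions, horizon $H$, and a known initial law $\rho$. At stage $h$ the players act simultaneously. The reward is Bernoulli with mean $r_h(s,a,b)$, and the next state is drawn independently from $P_h(\cdot\mid s,a,b)$. A Markov policy $\pi$ induces the response path and opponent policy

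$$z_h^\pi=\phi_h(d^\pi_{1:h})\in\mathcal Z,\qquad \mu_h^\pi(b\mid s)=g(b\mid s,z_h^\pi).$$

Here $d_h^\pi(s,a)=p_h^\pi(s)\pi_h(a\mid s)$ is the learner occupancy, $\mathcal Z$ is finite, and $g$ is stationary. Since $d^\pi_{1:h}$ depends only on $z^\pi_{1:h-1}$, the path is determined stage by stage.

The known *design* consists of the spaces, $H$, $\rho$, the maps $\phi_{1:H}$, one target $\pi$, and a finitely supported distribution $\nu_{\log}$ over logging policies, which we call loggers. The unknown *game* is $G=(P,r,g)$. Let $V(G)$ be the expected return of $\pi$ against $\mu^\pi$.

Each of $n$ independent episodes draws a logger from $\nu_{\log}$ and runs it against its induced opponent. We observe all states, actions, and rewards, but not the logger. Write $Q_G$ for the law of one such trajectory and $\Omega$ for its finite sample space.

**Coverage and margins.** With $d^{\log}$ denoting occupancies averaged over $\nu_{\log}$, set

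$$C_{\rm cf}=\max_{h,s,a,b}\frac{d_h^\pi(s,a,b)}{d_h^{\log}(s,a,b)},\qquad C_{\rm sr}=\max_{h,s}\frac{p_h^\pi(s)}{d_h^{\log}(s,z_h^\pi)},$$

where $0/0=0$. A policy has margin at least $\gamma$ if changing its state marginals by less than $\gamma$ in total $\ell_1$ distance changes none of its response states. Fix $\bar C<\infty$ and $\gamma>0$. The class $\mathcal M=\mathcal M(\bar C,\gamma)$ contains the games with $C_{\rm cf},C_{\rm sr}\le\bar C$ in which the target and all loggers have margin at least $\gamma$.

**Definition 3.1 (Identification and optimal width).** *The value is identified at $G$ if every game $G'$ on the same design with $Q_{G'}=Q_G$ has $V(G')=V(G)$. An interval $I_n$ computed from $n$ unlabeled episodes is honest if it covers the value with probability at least $0.9$ in every game of $\mathcal M$. For $G\in\mathcal M$, define*

$$w_n(G)=\inf\{w:\ \mathbb P_G(|I_n|\le w)\ge1/2\text{ for some honest }I_n\}.$$

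The width is governed by a modulus of continuity, as in Donoho & Liu (1991). Let $\mathsf h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$ and

$$\omega_G(\epsilon)=\sup\{|V(G')-V(G)|:\ G'\in\mathcal M,\ \mathsf h(Q_{G'},Q_G)\le\epsilon\}.$$

**Lemma 3.2 (Width and modulus).** *For every $G\in\mathcal M$,*

$$\omega_G\big(1/(4\sqrt n)\big)\le w_n(G)\le2\,\omega_G\big(2\sqrt{10|\Omega|/n}\big).$$

*A single honest interval attains the upper bound at every $G$.*

## 4 EVALUATION WITHOUT POLICY LABELS

Call a design *binary* if $H=A=B=|\mathcal Z|=2$, there are two equally likely loggers, the target is one of them, and both response maps threshold the same linear function of $d_1$.

A *program* of length $L$ is a list of $L$ lines. Each line is a new input, a constant, or the sum or product of two earlier lines. Some lines are designated as the coordinates of a map $F$, and one as a function $f$.

**Theorem 4.1 (Simulation of polynomial inverse problems).** *Suppose a program of length $L$ computes $F$ and $f$, with all lines bounded in absolute value by $R\ge1$ for inputs $t\in[-1,1]^\ell$. There is a binary design with $S=O(L)$ on which every game belongs to $\mathcal M(2,1/3)$. On this design there are games $G_t$, $t\in[-1,1]^\ell$, with the following properties.*

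*(a) $V(G_t)=v_0+\beta f(t)$ for constants $v_0$ and $\beta\ge1/\mathrm{poly}(R)$.*

*(b) $\mathsf h(Q_{G_t},Q_{G_{t'}})\le\|F(t)-F(t')\|_\infty$ for all $t,t'\in[-1,1]^\ell$.*

*(c) There are $C,\epsilon_0>0$, depending on the program, such that for any game $G'$ with $\|Q_{G'}-Q_{G_t}\|_1=\epsilon\le\epsilon_0$, some $t'\in\mathbb R^\ell$ satisfies*

$$\|F(t')-F(t)\|_\infty\le C\epsilon,\qquad |V(G')-v_0-\beta f(t')|\le C\epsilon.$$

Part (b) says that the log reveals no more than $F(t)$. Part (c) says that competing games, including those with different transitions and rewards, must respect the same equations. It is what makes the following examples identified.

**Corollary 4.2 (Doubly exponential sample complexity).** *There is a universal $c>0$ with the following property. For every $k\ge1$, some binary design with $S=O(k)$ has games $G,G'\in\mathcal M(2,1/3)$, with the value identified at both, such that*

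$$w_n(G)\asymp n^{-1/(2\cdot3^k)}.$$

*If $n\le4^{3^k}/16$, then $w_n(G)\ge c$, and every estimator has error at least $c$ with probability at least $3/8$ in one of the two games. With policy labels, mean squared error $8/n$ is attainable in every game on this design.*

**Corollary 4.3 (Every rational exponent).** *For integers $1\le p\le q$, some binary design with $S=O(\log 2q)$ has a game $G\in\mathcal M(2,1/3)$ with identified value and $w_n(G)\asymp n^{-p/(2q)}$.*

**Corollary 4.4 (Hardness of checking identification).** *Given a binary design and a game in $\mathcal M(2,1/3)$, both with rational entries, deciding whether the value fails to be identified is hard for the existential theory of the reals, $\exists\mathbb R$. In particular, it is NP-hard.*

The next theorem shows that identified values cannot have substantially smaller exponents.

**Theorem 4.5 (Converse).** *For any design, suppose the value is identified at $G\in\mathcal M$. Then*

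$$w_n(G)=O(n^{-1/N}),\qquad N=(16H)^{2(S|\mathcal Z|B+7)}.$$

*Suppose also that the cells of each $\phi_h$ are semialgebraic and that some target-reachable reward mean lies in $(0,1)$. Then $w_n(G)\asymp n^{-\alpha}$ for a rational $\alpha\in[1/N,1/2]$.*

The games in Corollaries 4.2 and 4.3 satisfy both additional conditions. Under those conditions, the set of exponents is therefore exactly $\mathbb Q\cap(0,1/2]$. The smallest exponent for binary designs with at most $S$ states is $2^{-\Theta(S)}$.

**Proof sketch for Theorem 4.1.** The construction has three steps.

1. Each program line receives a state. Its value $y$ is stored as the difference between the opponent's two responses there. A single opponent action hides this difference.
2. A transition between two such states reveals the product $yy'$. Fixing that observable enforces a reciprocal.
3. An auxiliary state is entered only after opponent action $1$, so even its average response is hidden. A transition into it reveals an unknown affine function of $y$. Three such transitions enforce one linear equation.

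Reciprocals and linear equations generate all polynomial arithmetic. Appendix C gives the details.

## 5 WHEN MISSING LABELS COST LESS

The third step uses the opponent's ability to make a state unreachable. With two response states, removing that ability makes the worst exponent independent of $S$.

**Theorem 5.1 (Two response states and common transition supports).** *Let $|\mathcal Z|=2$, with at most $M$ loggers. Suppose the value is identified at $G\in\mathcal M$ and, in $G$, the support of $P_h(\cdot\mid s,a,b)$ does not depend on $b$. Then*

$$w_n(G)=O\big(n^{-1/(2D)}\big),\qquad D=\min\{H,\ 1+\lfloor\log_2M\rfloor\}.$$

*For every $H$ and $M$, some design and game satisfying these conditions, with $\mathcal M=\mathcal M(M,1/2)$, have $w_n(G)\asymp n^{-1/(2D)}$.*

For two loggers in this regime, the introductory example has the worst possible rate. One additional response state removes the guarantee.

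**Proposition 5.2 (Three response states).** *Parts (a)–(c) of Theorem 4.1 also hold with transitions in $G_t$ that depend on neither player's action. The design has $S=O(L)$, $H=B=2$, $A=|\mathcal Z|=3$, and three loggers, and all its games lie in $\mathcal M(3,1/6)$.*

So far, identification has been a property of particular games. Slow rates persist when the logging scheme identifies every response kernel.

**Proposition 5.3 (Identification of every kernel).** *For odd $H\ge3$ and $K\ge3$, there are known transitions and rewards, and a design with $S=B=2$ and $A=|\mathcal Z|=K$, with the following properties. Every kernel $g$ gives a game in $\mathcal M(2K^2,1/2)$, distinct kernels give distinct unlabeled laws, and*

$$\inf_{\widehat V}\sup_g\ \mathbb E_g|\widehat V-V|\asymp n^{-1/(2H^{K-2})}.$$

Thus $N$ in Theorem 4.5 must also grow as $H^{\Omega(|\mathcal Z|)}$.

## 6 DISCUSSION

The label assumption of Anonymous (2027) cannot be replaced by knowledge of the logging design, even together with identification. Coverage ensures that the relevant opponent behavior occurs in the log, but it does not ensure that this behavior can be attributed to the right response state. In Corollary 4.2, one recorded bit per episode reduces the sample requirement from doubly exponential to constant.

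The hard games satisfy exact algebraic relations, and we make no claim about typical games. The converse controls the exponent but not the constant. The joint dependence of the worst exponent on $S$, $H$, $|\mathcal Z|$, and $B$ remains open.

## A GUIDE TO THE APPENDIX

Appendix B relates width to the modulus. Appendix C proves the simulation results and their corollaries. Appendix D proves the converse, Appendix E treats two response states, and Appendix F proves Proposition 5.3.

**Notation.** Constants in estimates involving $\epsilon$ or $n$ may depend on the design, the class $\mathcal M$, and the fixed game. When the opponent's actions are $\{0,1\}$, we write $g_s(z)=g(1\mid s,z)$ and $\mathrm{Ber}_m(b)=m^b(1-m)^{1-b}$. We use the standard inequalities $\mathrm{TV}\le\mathsf h$, $\mathsf h^2\le\chi^2$, and $\mathsf h(Q^{\otimes n},Q'^{\otimes n})\le\sqrt n\,\mathsf h(Q,Q')$.

## B WIDTH AND MODULUS

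*Proof of Lemma 3.2.* Let $G'\in\mathcal M$ satisfy $\mathsf h(Q_{G'},Q_G)\le1/(4\sqrt n)$. The two data laws are within total variation $1/4$. Under $G$, an honest interval therefore contains both values with probability at least $1-0.1-0.35>1/2$. This gives the lower bound.

For the empirical law $\widehat Q$, we have $\mathbb E\,\mathsf h^2(\widehat Q,Q_G)\le\mathbb E\,\chi^2(\widehat Q\|Q_G)\le|\Omega|/n$. Put $e_n=\sqrt{10|\Omega|/n}$, and let $I_n$ be the convex hull of

$$\{V(G'):\ G'\in\mathcal M,\ \mathsf h(Q_{G'},\widehat Q)\le e_n\}.$$

By Markov's inequality, $\mathsf h(\widehat Q,Q_G)\le e_n$ with probability at least $0.9$. On that event $I_n$ contains $V(G)$, and all its points are within $\omega_G(2e_n)$ of $V(G)$. □

## C PROOF OF THE SIMULATION THEOREM

### C.1 Arithmetic from reciprocals

In a *reciprocal program*, each line $y_i$ is a new input, a constant, a reciprocal $1/y_j$, or a combination $(1-\lambda)y_j+\lambda y_k$. Here $j,k<i$ and $\lambda$ is a real constant.

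**Lemma C.1 (Normal form).** *The program in Theorem 4.1 can be replaced by a reciprocal program of length $O(L)$ that returns $F$ and $f$ on every real input for which it does not divide by zero. On $[-1,1]^\ell$ it never divides by zero, every combination has $|y_j-y_k|\ge1$, and all lines are bounded by some $R'$ with $1\le R'\le\mathrm{poly}(R)$.*

*Proof.* To translate a bounded line $y$ by $u$, first form $2y-c$ and then take its midpoint with the constant $c+2u$. Both combinations satisfy the separation condition when $c$ is large.

To combine two arbitrary bounded lines, translate the second by a large $u$, combine, and translate the result by $-\lambda u$. Combining with the constant zero gives scalar multiples, and doubling a midpoint gives sums.

To square $y$, choose $c$ so that $x=y+c\ge1$, and use

$$y^2=\Big(\frac1x-\frac1{x+1}\Big)^{-1}-(2c+1)x+c^2.$$

Products follow from $2yy'=(y+y')^2-y^2-y'^2$.

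Each original line is thus replaced by a block of bounded length whose inputs are original lines. The large constants can be taken to be integers of size $\mathrm{poly}(R)$. All identities used hold wherever their denominators are nonzero. □

### C.2 The games

Take the program of Lemma C.1 and add a line for the constant zero.

**States and edges.** There is an anchor state $o$, a *register* state for each line, and a *link* state $v_i$ for each combination line $i$. Let $s_0$ be the added zero register and $s_\star$ the register of $f$. A register is *exposed* if it is a constant or a coordinate of $F$. Draw the following directed edges:

- from every register to $s_0$;
- from every exposed register to $o$;
- from $i$ to $j$ whenever $y_i=1/y_j$;
- from each of $i,j,k$ to $v_i$ whenever $y_i=(1-\lambda)y_j+\lambda y_k$.

**Design.** Let $\mathcal A=\mathcal Z=\{-1,1\}$ and $\mathcal B=\{0,1\}$. The law $\rho$ puts mass $1/3$ on $o$, puts mass $1/3$ on $s_\star$, and spreads the rest uniformly over all registers. Logger $z$ plays $z$ at $o$ and $1$ elsewhere. The target is logger $1$. Both response maps return the sign of $d_1(o,1)-d_1(o,-1)$.

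In every game on this design, logger $z$ has summary $z/3$. Its response path is therefore $(z,z)$ and its margin is at least $1/3$. The target is logged with probability $1/2$, so both coverage coefficients are at most $2$.

**Transitions and rewards of $G_t$.** At stage one, $o$ moves to itself. A register moves to $s_0$ if $b=0$ and to a uniformly chosen out-neighbor if $b=1$. All remaining transition rows lead to $s_0$. Set

$$r_1(s,a,b)=\tfrac14+\tfrac12\mathbf 1\{s=s_\star,\ b=1\},\qquad r_2=0. \tag{1}$$

**Response kernel of $G_t$.** Let $y_s$ be the value of line $s$ on input $t$, and let $\eta=1/(16R')$. For registers $s$ and links $v_i$, define

$$g_o(z)=\tfrac12,\qquad g_s(z)=\tfrac12+\eta y_sz,\qquad g_{v_i}(z)=\tfrac12+\frac{\eta z-2\eta^2y_j}{y_k-y_j}.$$

These probabilities lie in $[1/4,3/4]$. Let $\mathbb E$ average over a uniform $z$. For registers $s,s'$,

$$\mathbb Eg_s=\tfrac12,\qquad \mathbb E[g_sg_{s'}]=\tfrac14+\eta^2y_sy_{s'},\qquad \mathbb E[g_sg_{v_i}]=\tfrac14+\eta^2\frac{y_s-y_j}{y_k-y_j}. \tag{2}$$

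### C.3 Proof of Theorem 4.1

*Part (a).* By (1), $V(G_t)=\frac14+\frac12\rho(s_\star)\big(\frac12+\eta f(t)\big)$. Hence $\beta=\rho(s_\star)\eta/2\ge\eta/6$.

*Part (b).* We examine every possible trajectory. Rewards and transitions contribute factors independent of $t$, and trajectories that start at $o$ do not involve $t$ at all. Suppose that $s_1=s$ is a register and $s_2=u$.

If $u\ne o$, the learner's actions are the same under both loggers. The trajectory probability is then a fixed multiple of $\mathbb E[g(b_1\mid s,z)g(b_2\mid u,z)]$.

For $u=s_0$, this expectation is $1/4$. Otherwise $b_1=1$, and it equals $\mathbb E[g_sg_u]$ or $\frac12-\mathbb E[g_sg_u]$. By (2), $\mathbb E[g_sg_u]=\frac14+\eta^2$ on a reciprocal edge. On the edges from $j,k,i$ into $v_i$, it equals $\frac14$, $\frac14+\eta^2$, and $\frac14+\lambda\eta^2$, respectively. None of these numbers depends on $t$.

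If $u=o$, then $s$ is exposed, $b_1=1$, and $a_2=z$. The probability is a fixed multiple of $\frac12+\eta y_sz$, where $y_s$ is a constant or a coordinate of $F(t)$.

Every likelihood ratio between $Q_{G_{t'}}$ and $Q_{G_t}$ is therefore within $4\eta\|F(t)-F(t')\|_\infty$ of one. The inequality $\mathsf h^2\le\chi^2$ proves (b).

*Part (c).* Write $G'=(P',r',g')$. Transitions and rewards are common to both loggers, so they are conditional laws of the unlabeled trajectory. On every row visited under $Q_{G_t}$, they are consequently within $O(\epsilon)$ of those of $G_t$. The constants are uniform in $t$, because all positive trajectory probabilities are uniformly bounded below.

For a register $s$ and an edge $s\to u$,

$$\begin{aligned}
Q_{G'}(s_1=s,\ b_1=1)&=\rho(s)\,\mathbb Eg'_s,\\
Q_{G'}(s_1=s,\ b_1=1,\ s_2=u,\ b_2=1)&=\rho(s)P'_1(u\mid s,1,1)\,\mathbb E[g'_sg'_u],\\
Q_{G'}(s_1=s,\ b_1=1,\ s_2=o,\ a_2=z)&=\tfrac12\rho(s)P'_1(o\mid s,1,1)\,g'_s(z).
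\end{aligned}$$

Thus the register means, the edge moments, and the rows of exposed registers all agree with those of $G_t$ up to $O(\epsilon)$.

For each register write $g'_s(z)=m_s+\eta y'_sz$. Then $m_s=\frac12+O(\epsilon)$ and $|y'_s|\le1/\eta$. Exposed registers satisfy $y'_s=y_s+O(\epsilon)$. A reciprocal edge gives $y'_iy'_j=1+O(\epsilon)$, and so $|y'_j|\ge\eta/2$ for small $\epsilon$.

Now consider a link $v_i$. Whatever its response rows are, there is an affine function $\psi$ such that $\mathbb E[g'_sg'_{v_i}]=\frac14+\eta^2\psi(y'_s)+O(\epsilon)$ for all registers $s$. Its three edges give

$$\psi(y'_j)=O(\epsilon),\qquad \psi(y'_k)=1+O(\epsilon),\qquad \psi(y'_i)=\lambda+O(\epsilon).$$

For small $\epsilon$, the first two relations force the slope of $\psi$ to have absolute value at least $\eta/4$. Hence $y'_i=(1-\lambda)y'_j+\lambda y'_k+O(\epsilon)$.

Let $t'$ consist of the numbers $y'_s$ at the input registers, and run the reciprocal program on $t'$. By induction over lines, if $\epsilon_0$ is small enough, it never divides by zero and line $s$ equals $y'_s+O(\epsilon)$. Lemma C.1 then gives $F(t')=F(t)+O(\epsilon)$ and $f(t')=y'_{s_\star}+O(\epsilon)$.

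Finally, rows not visited under $Q_{G_t}$ have target mass $O(\epsilon)$ in $G'$, because the target is a logger. On the other rows, $r'=r+O(\epsilon)$. Therefore

$$V(G')=\tfrac14+\tfrac12\rho(s_\star)g'_{s_\star}(1)+O(\epsilon)=v_0+\beta f(t')+O(\epsilon).\qquad\square$$

### C.4 Consequences

*Proof of Corollary 4.2.* Take $f(t)=t$ and $F(t)=t^{3^k}$. Repeated cubing gives $L=2k+1$ and $R=1$, so $\beta$ is bounded below by a universal constant. Since $F$ is injective, part (c) with $\epsilon=0$ identifies the value at every $G_t$. Parts (a)–(c) give $\omega_{G_0}(\epsilon)\asymp\epsilon^{1/3^k}$, and Lemma 3.2 gives the rate.

Let $G=G_0$ and $G'=G_{1/2}$. Their values differ by $\beta/2$, and their laws have Hellinger distance at most $2^{-3^k}$. For $n\le4^{3^k}/16$, this distance is at most $1/(4\sqrt n)$. Lemma 3.2 gives $w_n(G)\ge\beta/2$. Le Cam's two-point inequality gives error at least $\beta/4$ with probability at least $(1-1/4)/2$ in one of the games.

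With labels, average twice the return multiplied by the indicator that the target generated the episode. Each term is unbiased and has second moment at most $8$. □

*Proof of Corollary 4.3.* Compute $f(t)=t^{2p}$ and $F(t)=t^{2q}$ by binary powering. Since $f=F^{p/q}$ on $\mathbb R$, the value is identified and $\omega_{G_0}(\epsilon)\asymp\epsilon^{p/q}$. Apply Lemma 3.2. □

*Proof of Corollary 4.4.* Deciding whether integer polynomials $p_1,\dots,p_m$ of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete (Schaefer, 2013). Use inputs $t=(x,x_0,u)$ and set

$$F(t)=u\cdot\big(p_1(x),\dots,p_m(x),\ \|x\|_2^2+x_0^2-1\big),\qquad f(t)=u.$$

A common zero in the ball yields a point of the cube with $F=0$ and $u=1$. By (a) and (b), the value is then not identified at $G_0$. Conversely, if it is not identified, (c) with $\epsilon=0$ yields a real point with $F=0$ and $u\ne0$, and hence a common zero in the ball.

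The bound $R$ has polynomial bit length. At input zero all original lines are integers, and each block of Lemma C.1 has bounded length. Thus $G_0$ has rational entries and can be constructed in polynomial time. □

*Proof of Proposition 5.2.* Let $\mathcal A=\mathcal Z=\{-1,0,1\}$, with three equally likely loggers. Logger $z$ plays $z$ at $o$, and the response maps threshold the same summary at $\pm1/6$. This gives the stated coverage and margins.

Add a state $o'$ at which logger $z$ plays $\pm1$ with probabilities $(1\pm z)/2$. At registers and links every logger plays $1$. Give every register an edge to $o'$, and let registers move to a uniform out-neighbor regardless of the actions. The target, initial law, and rewards are unchanged.

Put $\xi(z)=3z^2-2$. The functions $1,z,\xi$ are orthogonal, with $\mathbb Ez^2=2/3$ and $\mathbb E\xi^2=2$. Set $g_o=g_{o'}=1/2$ and

$$g_s=\tfrac12+\eta(z+y_s\xi),\qquad g_{v_i}=\tfrac12+\eta\,\frac{\xi-3y_jz}{2(y_k-y_j)}.$$

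These probabilities lie in $[1/4,3/4]$ and have mean $1/2$. The link moment in (2) is unchanged, and the register moment becomes $\frac14+\eta^2(\frac23+2y_sy_{s'})$.

An edge into $o'$ reveals exactly the coefficients of $1$ and $z$ in $g_s$, which do not depend on $t$. An edge into $o$ reveals all of $g_s$. Hence only edges into $o$ have probabilities that depend on $t$, and (b) follows with $8\eta$ in place of $4\eta$. Part (a) follows from $g_{s_\star}(1)=\frac12+\eta+\eta f(t)$.

For (c), the edges into $o'$ force $g'_s=\frac12+\eta(z+y'_s\xi)+O(\epsilon)$ with $|y'_s|\le1/\eta$. Reciprocal edges again give $y'_iy'_j=1+O(\epsilon)$, and link moments are again affine in $y'_s$ up to $O(\epsilon)$. The rest of Appendix C.3 applies without change. □

## D PROOF OF THE CONVERSE

### D.1 Reduction to the response kernel

Fix $G=(P,r,g)\in\mathcal M$. Let $\zeta$ assign a response path to each logger and to the target. Write $Q^\zeta(g')$ and $V^\zeta(g')$ for the unlabeled law and value of $(P,r,g')$ when these paths are imposed. Both are polynomials of degree at most $H$ in $g'$.

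**Lemma D.1 (Localization).** *Suppose the value is identified at $G$, and let $0<\theta\le1$. Assume the following for every $\zeta$ and every kernel $g^*$: if $V^\zeta$ is constant near $g^*$ on the set of kernels with $Q^\zeta(g')=Q^\zeta(g^*)$, then all kernels near $g^*$ satisfy*

$$|V^\zeta(g')-V^\zeta(g^*)|=O\big(\|Q^\zeta(g')-Q^\zeta(g^*)\|_1^\theta\big). \tag{3}$$

*Then $\omega_G(\epsilon)=O(\epsilon^\theta)$.*

*Proof.* Otherwise there are $G_k=(P^k,r^k,g^k)\in\mathcal M$ with $\epsilon_k=\|Q_{G_k}-Q_G\|_1\to0$ and $|V(G_k)-V(G)|>k\epsilon_k^\theta$. Pass to a subsequence on which the response paths equal a fixed $\zeta$ and $g^k\to g^*$.

For any two joint laws and any versions of their conditionals, the triangle inequality gives

$$\sum_xQ'(x)\,\|Q'(\cdot\mid x)-Q(\cdot\mid x)\|_1\le2\|Q'-Q\|_1.$$

The differences between $(P^k,r^k)$ and $(P,r)$, weighted by the logging occupancy of $G_k$, are therefore $O(\epsilon_k)$. The occupancy of each logger is at most a fixed multiple of the logging occupancy. By coverage, so is that of the target.

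Couple trajectories until their first disagreement. With $\zeta$ imposed, replacing $(P^k,r^k)$ by $(P,r)$ then changes each policy's trajectory law by $O(\epsilon_k)$. Thus

$$Q^\zeta(g^k)=Q_G+O(\epsilon_k),\qquad V^\zeta(g^k)=V(G_k)+O(\epsilon_k),\qquad Q^\zeta(g^*)=Q_G.$$

For $g'$ near $g^*$ and large $k$, the occupancy prefixes of $(P,r,g')$ under $\zeta$ are at distance less than $\gamma$ from those of $G_k$. The margin of $G_k$ and induction over stages show that $\zeta$ gives the actual response paths of $(P,r,g')$.

Identification now implies that $V^\zeta(g')=V(G)$ whenever $g'$ is near $g^*$ and $Q^\zeta(g')=Q_G$. Hence (3) applies and gives $|V(G_k)-V(G)|=O(\epsilon_k^\theta)$, a contradiction. □

### D.2 Proof of Theorem 4.5

We use the following case of the theorem of Basu & Mohammad-Nezhad (2024). Let $X\subset\mathbb R^m$ be compact and defined by polynomial inequalities of degree at most $e$, where $e\ge2$. Let $f_1,f_2$ be polynomials of degree at most $e$ such that $f_2$ vanishes at every zero of $f_1$ in $X$. Then $|f_2|^N\le C|f_1|$ on $X$ for some $C$, with $N=(8e)^{2(m+7)}$.

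Given $\zeta$ and $g^*$ as in Lemma D.1, let $X$ be the set of kernels in a small closed box around $g^*$. Take

$$f_1=\|Q^\zeta(\cdot)-Q^\zeta(g^*)\|_2^2,\qquad f_2=V^\zeta(\cdot)-V^\zeta(g^*).$$

With $e=2H$ and $m=S|\mathcal Z|B$, we obtain (3) for $\theta=2/N$. Lemmas D.1 and 3.2 give $w_n(G)=O(n^{-1/N})$.

Now assume the two additional conditions. Perturbing the specified reward mean by a small $u$ preserves membership in $\mathcal M$. It changes the law by $O(|u|)$ in Hellinger distance and the value by a fixed nonzero multiple of $u$. Hence $\omega_G(\epsilon)\ge c\epsilon$ for small $\epsilon$.

By the Tarski–Seidenberg theorem, $\mathcal M$ and $\omega_G$ are semialgebraic. A positive semialgebraic function is asymptotic at zero to $c\epsilon^\theta$ for some rational $\theta$ (Bochnak et al., 1998). Our two bounds give $2/N\le\theta\le1$. Lemma 3.2 proves the claim with $\alpha=\theta/2$. □

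## E TWO RESPONSE STATES

### E.1 Upper bound in Theorem 5.1

Write $\mathcal Z=\{-1,1\}$ and fix $\zeta$ and $g^*$. Let $g'$ be near $g^*$, and put $\epsilon=\|Q^\zeta(g')-Q^\zeta(g^*)\|_1$. We will move $g'$ by $O(\epsilon^{1/D})$ to a kernel whose law is exactly $Q^\zeta(g^*)$. Since $V^\zeta$ is Lipschitz, this verifies the hypothesis of Lemma D.1 with $\theta=1/D$. Lemma 3.2 then gives the rate.

We use Hoffman's bound: for a fixed feasible system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times its largest violation (Hoffman, 1952).

**Step 1: the observable moments.** Call $c=(s_h,a_h)_{h\le H}$ a *context* if its states are allowed by $\rho$ and $P$ and some logger can take its actions. Let $\mathbb E_c$ average over loggers $\pi'$ with weights proportional to $\nu_{\log}(\pi')\prod_h\pi'_h(a_h\mid s_h)$. Let $z_{1:H}$ be the path of the sampled logger.

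By the support assumption, the transition factors along a context are positive for every sequence of opponent actions. The law $Q^\zeta(g')$ and the collection of tensors $\mathbb E_c\bigotimes_hg'(\cdot\mid s_h,z_h)$ are therefore linear functions of each other.

For each state $s$ that occurs in a context, choose one occurrence $(c,h)$ and set $\bar z_s=\mathbb E_cz_h$. Other states need no adjustment. Write

$$g'(\cdot\mid s,z)=m_s+(z-\bar z_s)\delta_s,$$

and define $m_s^*,\delta_s^*$ in the same way for $g^*$. The probability vector $m_s$ is a marginal of the chosen tensor. For nonempty $I\subseteq[H]$,

$$\mathbb E_c\bigotimes_{h\in I}\big(g'(\cdot\mid s_h,z_h)-m_{s_h}\big)=\kappa_{c,I}\bigotimes_{h\in I}\delta_{s_h},\qquad \kappa_{c,I}=\mathbb E_c\prod_{h\in I}(z_h-\bar z_{s_h}).$$

Call $(c,I)$ *active* if $\kappa_{c,I}\ne0$. Centered moments are polynomials in the observable moments, so

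$$m_s=m_s^*+O(\epsilon),\qquad \bigotimes_{h\in I}\delta_{s_h}=\bigotimes_{h\in I}\delta^*_{s_h}+O(\epsilon)\quad\text{for active }(c,I). \tag{4}$$

Conversely, exact equality throughout (4) implies equality of the laws.

Call $s$ *null* if $\delta_s^*=0$. At all other states, $\delta_s$ is bounded away from zero because $g'$ is near $g^*$.

**Step 2: products with no null state.** Suppose $s$ occurs in an active product with no null state. Contract every other factor in (4) against its starred counterpart. The resulting scalar is bounded away from zero, so $\delta_s$ is within $O(\epsilon)$ of the line spanned by $\delta_s^*$.

By Hoffman's bound, we can move $g'$ by $O(\epsilon)$ within the polytope of kernels so that all $m_s=m_s^*$ and each such $\delta_s$ lies on its line. Since $g'$ remains near $g^*$, we can write $\delta_s=e^{x_s}\delta_s^*$.

At these states, being a kernel is equivalent to $x_s\le\bar x_s$ for constants $\bar x_s\ge0$. The products under consideration give $\sum_{h\in I}x_{s_h}=O(\epsilon)$. The system with exact equalities is feasible at $x=0$. A second application of Hoffman's bound makes all these products exact at a further cost of $O(\epsilon)$.

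**Step 3: products with a null state.** We claim that each such active product has a null factor with $\|\delta_s\|=O(\epsilon^{1/D})$. Let $J\subseteq I$ be its null positions. If $|J|\le D$, then (4) gives $\prod_{h\in J}\|\delta_{s_h}\|=O(\epsilon)$, which proves the claim.

If $|J|>D$, then $D<H$, and so $2^D>M$. Choose $J'\subset J$ of size $D$. If $(c,I')$ is active for some nonempty $I'\subseteq J'$, the preceding case applies to it and supplies the required factor.

Otherwise, every nonempty product of distinct variables among $z_h-\bar z_{s_h}$, $h\in J'$, has mean zero under $\mathbb E_c$. None of these variables vanishes almost surely, since $\kappa_{c,I}\ne0$. Each $z_h$ therefore takes both values. The indicator of either value is affine in $z_h-\bar z_{s_h}$, so the vanishing moments make these $z_h$ independent. All $2^D$ sign patterns then occur, which is impossible with $M$ loggers. This proves the claim.

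In each such product, set one of these small null factors to zero. The result is a kernel, and its means and the products from Step 2 are unchanged. All equations in (4) now hold exactly, and the total movement is $O(\epsilon^{1/D})$. □

### E.2 Attainment

For $D=1$, use a single logger equal to the target, a constant response map, action-independent transitions, and a reward mean in $(0,1)$. The reward perturbation in Appendix D.2 gives the lower bound.

For $D\ge2$, use two equally likely initial states $o$ and $s$. The state stays fixed through stage $D$ and equals $o$ afterwards. There are $2^{D-1}\le M$ equally likely loggers, indexed by the vectors $\sigma\in\{\pm1\}^D$ with $\prod_h\sigma_h=1$. Logger $\sigma$ plays $\sigma_h$ at $o$ in stage $h\le D$ and plays $1$ otherwise.

Let $\phi_h$ be the sign of $d_h(o,1)-d_h(o,-1)$, and let the all-ones logger be the target. Use the first-stage reward in (1) with $s_\star=s$, and zero later rewards. Every kernel then gives a game in $\mathcal M(M,1/2)$.

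Take $g_o=1/2$ and $g_s(z)=m+tz$. Every proper nonempty product of the coordinates of $\sigma$ has mean zero, so

$$\mathbb P(b_{1:D}\mid s_1=s)=\prod_{h\le D}\mathrm{Ber}_m(b_h)+t^D\prod_{h\le D}(2b_h-1).$$

Let $G$ have $m=1/2$ and $t=0$. A game with the same law has the same logged transitions and rewards, and hence the same response paths. The display then forces $m=1/2$ and $t=0$, so the value is identified.

Varying $t$ changes the value by $t/4$ and the law by $O(|t|^D)$ in Hellinger distance. Thus $\omega_G(\epsilon)\ge c\epsilon^{1/D}$ for small $\epsilon$, and Lemma 3.2 completes the proof. □

## F A DESIGN THAT IDENTIFIES EVERY KERNEL

*Proof of Proposition 5.3.* Use two equally likely absorbing states $o$ and $s$, and let $\mathcal A=\mathcal Z=\{0,\dots,K-1\}$. The map $\phi_h$ returns the action maximizing $d_h(o,\cdot)$, with a fixed rule for ties. Rewards are as in Appendix E.2.

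Choose an orthonormal basis $\xi_0,\dots,\xi_{K-2}$ of the mean-zero functions on $\mathcal Z$ under the uniform law. Write $g_s=m+\sum_ix_i\xi_i$, and put $\xi_{K-1}=0$ and $x_{K-1}=0$. For $\sigma\in\mathcal Z^H$, define

$$T_0(\sigma)=\xi_0(\sigma_1),\qquad T_i(\sigma)=\prod_{h\le H}\xi_i(\sigma_h)-\xi_{i+1}(\sigma_H)\prod_{h<H}\xi_0(\sigma_h)\quad(1\le i\le K-2).$$

Fix $\eta>0$ with $|\eta T_i|\le1/2$ for all $i$. To draw a logger, choose $i$ uniformly from $\{0,\dots,K-2\}$ and then choose $\sigma$ with probability $K^{-H}(1+\eta T_i(\sigma))$. This logger plays $\sigma_h$ at $o$ and $i$ at $s$, so its response path is $\sigma$. The target is any logger with $\xi_1(\sigma_1)\ne0$.

All margins are at least $1/2$. Each pair $(i,z_h)$ has probability at least $1/(2K^2)$, which gives the coverage bound.

At $o$, the learner's action equals the response state, so $g_o$ is identified. At $s$, it reveals only $i$. For $i=0$, the opponent's actions are independent, with mean $m+\eta x_0$ at stage one and mean $m$ later. For $i\ge1$, orthonormality gives

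$$\mathbb P(b_{1:H}\mid s,i)=\prod_h\mathrm{Ber}_m(b_h)+\eta F_i\prod_h(2b_h-1),\qquad F_i=x_i^H-x_0^{H-1}x_{i+1}.$$

If two laws are within $\epsilon$, their values of $m$, $x_0$, and every $F_i$ are therefore within $O(\epsilon)$. For odd $H$, we have $|x-x'|\le2|x^H-x'^H|^{1/H}$. Solving successively for $x_{K-2},\dots,x_1$ shows that the rows $g_s$ are within $O(\epsilon^{1/H^{K-2}})$. In particular, $g$ is identified.

Choose a kernel whose law is closest to the empirical law in $\ell_1$. Its law has expected error $O(n^{-1/2})$, so Jensen's inequality gives the stated upper bound for its value.

For the lower bound, take $g_o=m=1/2$, $x_0=c$, and $x_i=c\,t^{H^{i-1}}$ for $1\le i\le K-2$ and $t\in[0,1]$. Here $c>0$ is small enough that $g_s\in[1/4,3/4]$. All $F_i$ vanish except $F_{K-2}=c^Ht^{H^{K-2}}$. Relative to $t=0$, the Hellinger distance is $O(t^{H^{K-2}})$, while the value changes by $c\,\xi_1(\sigma_1)t/4+O(t^H)$. Le Cam's inequality, with $t$ a small multiple of $n^{-1/(2H^{K-2})}$, finishes the proof. □
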